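# The Price of Additive Separation in Data-Driven Predictive Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Final Control Error (FCE) of Chiuso, Fabris, Breschi and Formentin is the sum of a certainty-equivalence cost and a tuning-free regularizer. We determine, up to absolute constants, how far its minimizer can be improved in the worst case when the predictor estimate is Gaussian with known covariance. The expected finite-horizon cost on the true plant is compared with the optimal FCE at the true coefficients. With $n$ effective decision variables, the FCE design has ratio $O(n)$. Already on single-input single-output FIR plants, every regularizer that does not depend on the estimate gives ratio $\Omega(n)$, even if it is nonconvex. Without input constraints, the optimal order over all controllers is instead $\sqrt n$, attained by a tuning-free quadratic program that combines three FCEs. Under input saturation the optimal order returns to $n$, so the FCE design is worst-case optimal.

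## 1. Introduction

Data-driven predictive control (DDPC) computes control actions from recorded trajectories [2, 3]. When the records are noisy, the usual remedy is to add a regularizer to the nominal cost, and much effort has gone into choosing and tuning it [4].

Chiuso, Fabris, Breschi and Formentin [1] derive the regularizer from the control objective. Their Final Control Error is the conditional mean of the cost given the data, and their separation principle writes it as $J+r$. Here $J$ is the cost of the estimated predictor and $r$ is determined by the covariance of the estimate. A more general Bayesian formulation is given in [5]. Bayesian optimality, however, is a statement about an average over plants. It does not tell us whether the cost $J+r$ is delivered on a given plant, nor whether another regularizer, or another form of objective, would do better.

The closest earlier results come from statistical decision theory. With a flat prior, the FCE design is the cautious rule of Fisher and Brainard [6, 7]. For one output and no input penalty, that rule is inadmissible with five or more inputs [8, 9], and dominating rules are known [10]. Thus the observation that it can be too cautious is classical. For several outputs, Montiel Olea, Plagborg-Møller and Wolf [11] show that doing nothing is minimax, and they bound the risk of the cautious rule relative to doing nothing. Lower bounds of Cramér–Rao and van Trees type for data-driven control appear in [12, 13], and [14] contrasts ridge tuning for prediction and for control. To our knowledge, these works neither bound the whole class of regularized designs nor identify the best factor achievable against a plant-dependent benchmark.

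Let $m$ be the number of inputs, $T$ the horizon, and $n=m(T-1)$. Our benchmark is the optimal FCE at the true coefficients. For a Gaussian estimate with known covariance, the contributions are as follows.

- We introduce an index $\kappa\le n$, computable from the covariance and the weights. For FIR plants and a suitable reference, **every design that adds an estimate-independent regularizer to $J$ loses a factor of order $1+\kappa$** (Theorem 1). The index can be of order $n$.
- The FCE design has ratio $O(n)$, and it attains $1+\kappa$ up to a logarithm. Without constraints, an explicit rescaling removes the logarithm (Theorem 2).
- Without constraints, **a non-additive design has ratio $O(\sqrt n)$** for every covariance, weighting and number of outputs (Theorem 3). A version in probability holds for least squares on one sufficiently exciting ARX trajectory, without Gaussianity (Corollary 1).
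- In the worst case, **no controller improves on $\sqrt n$, and under input saturation none improves on $n$** (Theorem 4).

Section 2 formulates the problem, and Section 3 introduces the indices and a running example. Section 4 treats additive designs, Section 5 the new design, and Section 6 the limits for all controllers. Section 7 concludes.

**Notation.** We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|x\|_M^2=x^\top Mx$. The symbol $\preceq$ is the semidefinite order, and $g=(g_i)$ is a standard Gaussian vector. If $X$ and $Y$ are finite sums of squares of affine functions of a Gaussian vector, then
$$\mathbb E[XY]\le 3\,\mathbb E X\,\mathbb E Y. \tag{1}$$
This follows termwise from Cauchy–Schwarz and the bound $\mathbb E a^4\le3(\mathbb E a^2)^2$ for Gaussian $a$.

## 2. From the Final Control Error to a competitive ratio

Consider a plant with $m$ inputs and $p$ outputs whose one-step predictor is
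$$\sum_{k=1}^{\rho}\big(\phi_k^yy(t-k)+\phi^u_ku(t-k)\big).$$
Collect the coefficients in $\theta\in\mathbb R^d$. Fix a horizon $T\ge2$, an initial condition $z_{ini}$, references $y_r,u_r$, and weights $Q\succeq0$, $R\succ0$. Following [1], the cost of a future input $u\in\mathbb R^{mT}$ is
$$L_\theta(u)=\|y_r-(M_0+M(u))\theta\|_Q^2+\|u_r-u\|_R^2. \tag{2}$$
Here $M_0\theta=\Phi_yy_r+\Phi_Pz_{ini}$ and $M(u)\theta=\Phi_uu$. The matrices $\Phi_y,\Phi_u$ are the strictly lower triangular block Toeplitz matrices of the $\phi_k^y,\phi_k^u$, and $\Phi_P$ applies the coefficients to the past samples.

For $Q=(I-\Phi_y)^{-\top}Q_o(I-\Phi_y)^{-1}$, (2) is the model predictive control cost with output weight $Q_o$. As in [1, Theorem 1], we treat $Q$ as given, except in Corollary 1 and Remark 2. The last input sample affects no output within the horizon, which leaves $n=m(T-1)$ effective variables.

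**Assumption 1.** The data provide an estimate $\bar\theta\sim\mathcal N(\theta,\Sigma)$, where $\Sigma\succ0$ is known.

In the *FIR case*, the $\phi_k^y$ are known to vanish, $\theta$ contains only the $\phi_k^u$, and we set $z_{ini}=0$ and $u_r=0$. Then $Q=Q_o$. With a fixed training input and white Gaussian noise of known variance, least squares satisfies Assumption 1 exactly, and $\bar\theta$ is a sufficient statistic. All our lower bounds are proved in this case.

With the non-informative prior, the FCE of [1, Theorem 2] is $F_{\bar\theta}=J+r$, where $J=L_{\bar\theta}$ and
$$F_\theta(u):=L_\theta(u)+r(u),\qquad r(u):=\mathrm{Tr}\big[Q(M_0+M(u))\Sigma(M_0+M(u))^\top\big].$$
Let $\mathcal U\subseteq\mathbb R^{mT}$ be a nonempty closed convex set of admissible inputs. Unless stated otherwise, $\mathcal U=\mathbb R^{mT}$. A *design* $\hat u$ is a measurable, possibly randomized, function of $\bar\theta$ with values in $\mathcal U$. The *FCE design* minimizes $F_{\bar\theta}$ over $\mathcal U$.

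**Definition 1.** The *oracle FCE* is $F^\star(\theta):=\min_{u\in\mathcal U}F_\theta(u)$, and $u^\circ$ denotes the minimizer. The *competitive ratio* $\mathcal C(\hat u)$ is the smallest $c\in[0,\infty]$ such that
$$\mathbb E_\theta L_\theta(\hat u)\le c\,F^\star(\theta)\quad\text{for all }\theta .$$

**Definition 2.** A design is *separated* if it minimizes $J(u)+\psi(u)$ for some function $\psi:\mathbb R^{mT}\to\mathbb R\cup\{+\infty\}$, $\psi\not\equiv+\infty$, that does not depend on $\bar\theta$ or $\theta$.

The function $\psi$ may depend on $\Sigma$, the weights, the references and the initial condition. It need not be convex or nonnegative.

**Remark 1 (On the benchmark).** The value $F^\star(\theta)$ is what the method of [1] would announce if its estimate were exactly right. It is at least the model-based optimum $\min_{\mathcal U} L_\theta$, so our lower bounds also hold against that optimum. In the FIR case with $r(u)\le a\|u\|_R^2$ for all $u$, the two benchmarks differ by at most a factor $1+a$.

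## 3. Two uncertainty indices

For $\xi\in\mathbb R^d$, define
$$D_\xi(u):=Q^{1/2}(M_0+M(u))\xi=D_\xi(0)+B_\xi u,\qquad \varepsilon_\theta(u):=Q^{1/2}y_r-D_\theta(u).$$
Both $D_\xi$ and $B_\xi$ are linear in $\xi$. Write $\Sigma=\sum_i\xi_i\xi_i^\top$, $D_i=D_{\xi_i}$ and $B_i=B_{\xi_i}$, so that $r(u)=\sum_i\|D_i(u)\|^2$. Set
$$P:=\sum_iB_i^\top B_i,\qquad \Gamma:=R+P,\qquad S:=\sum_iB_i\Gamma^{-1}B_i^\top .$$
The quadratic part of the regularizer is $P$, which measures the uncertainty produced by each input direction. The matrix $S$ measures the uncertainty collected by each output direction. Our two indices are
$$\kappa:=\|S\|,\qquad \nu:=\mathrm{Tr}\,S=\mathrm{Tr}[\Gamma^{-1}P].$$
Since $P\preceq\Gamma$ and $\operatorname{rank}P\le n$, we have $\kappa\le\nu\le n$.

Completing the square gives $u_0$ and $h_0\ge0$ such that
$$h(u):=\|u_r-u\|_R^2+r(u)=h_0+\|u-u_0\|_\Gamma^2,\qquad F_\theta=\|\varepsilon_\theta\|^2+h .$$
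If $\xi$ is random with $\mathbb E\,\xi\xi^\top\preceq\Sigma$, then for every fixed $u$
$$\mathbb E\|D_\xi(u)\|^2\le r(u),\qquad \mathbb E\,B_\xi^\top B_\xi\preceq P,\qquad \mathbb E F_{\theta+\xi}(u)\le3F_\theta(u). \tag{3}$$
If $\xi$ also has zero mean, the cross term vanishes and the factor $3$ improves to $2$.

**Example 1 (A terminal target).** Take the FIR case with
$$p=1,\quad \rho=T-1,\quad \Sigma=I_n,\quad R=\beta I,\quad Q=\mathrm{diag}(q,\dots,q,1),\quad y_r=(0,\dots,0,1)^\top,$$
where $0<\beta\le1$ and $0\le q\le1$. Training with well-separated impulses on each channel gives this covariance.

Write $u=(u_{[0]},\dots,u_{[T-1]})$. The output at step $i$ is $\sum_{j<i}\phi^u_{i-j}u_{[j]}$. In particular, the terminal output is $\theta^\top v$ with $v=(u_{[T-2]},\dots,u_{[0]})$.

Distinct coefficients have uncorrelated errors, so $P$ and $S$ are diagonal. For $j\le T-2$, the matrix $P$ gives $u_{[j]}$ the weight $1+q(T-2-j)$. The largest entry of $S$ is the last one, so $y_r$ is a leading eigenvector and
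$$\kappa=\sum_{k=0}^{T-2}\frac{m}{1+\beta+qk}. \tag{4}$$
For uniform weights ($q=1$), $\kappa$ is of order $m\log T$. For $q\le1/T$, which includes a terminal cost plus an averaged stage cost, $\kappa\ge n/3$.

The next lemma shows that, when $\kappa$ is large, plants as small as the estimation error have a small oracle FCE.

**Lemma 1.** *In the FIR case with $\kappa>0$, choose $y_r$ so that $y:=Q^{1/2}y_r$ is a unit vector with $Sy=\kappa y$. If $\theta\sim\mathcal N(0,s\Sigma)$ with $s>0$, then*
$$\mathbb E F^\star(\theta)\le (2+1/s)/\kappa .$$

**Proof.** Such a $y_r$ exists because the range of $S$ lies in that of $Q^{1/2}$. Here $F_\theta(u)=\|y-B_\theta u\|^2+\|u\|_\Gamma^2$. Write $\theta=\sqrt s\sum_ig_i\xi_i$, $A_i=B_i\Gamma^{-1/2}$ and $Z=\sum_ig_iA_i$. Take
$$u=\Gamma^{-1/2}Z^\top y/(\kappa\sqrt s).$$
Then $\mathbb E\|u\|_\Gamma^2=1/(s\kappa)$ and
$$\kappa(B_\theta u-y)=\sum_{i,j}(g_ig_j-\delta_{ij})\,b_{ij},\qquad b_{ij}:=A_iA_j^\top y .$$
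The mean square of the right side is
$$\sum_{i,j}\big(\|b_{ij}\|^2+b_{ij}^\top b_{ji}\big)\le2\sum_{i,j}\|b_{ij}\|^2\le2\sum_j\|A_j^\top y\|^2=2\kappa,$$
where we used $\sum_iA_i^\top A_i\preceq I$. Hence $\mathbb E\|y-B_\theta u\|^2\le2/\kappa$. $\square$

## 4. The price of separation

**Theorem 1 (Lower bound for every regularizer).** *Under Assumption 1, in the FIR case with $\kappa>0$ and the reference of Lemma 1, every separated design satisfies*
$$\mathcal C(\hat u)\ge(1+\kappa)/28 .$$
*In Example 1 with $q\le1/T$, this gives $\mathcal C(\hat u)\ge n/84$.*

**Proof.** Draw $\theta\sim\mathcal N(0,\Sigma)$, and let $\ell:=\mathbb E\|y-B_\theta\hat u\|^2$. We show that $\ell\ge1/9$, and may assume $\ell<\infty$. Given $\bar\theta$, the law of $\theta$ is $\mathcal N(\bar\theta/2,\Sigma/2)$. Therefore
$$\ell=a+b/2,\qquad a:=\mathbb E\|y-\tfrac12B_{\bar\theta}\hat u\|^2,\qquad b:=\mathbb E\,r(\hat u).$$

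Let $(\bar\theta',\hat u')$ be a copy of $(\bar\theta,\hat u)$ that is independent of it given $\theta$. Each of $\hat u,\hat u'$ is at least as good as the other for its own objective. Add these two inequalities, as in the monotonicity argument of mechanism design [15]. The regularizers and input penalties are finite and cancel, leaving
$$\|y-B_{\bar\theta}\hat u\|^2+\|y-B_{\bar\theta'}\hat u'\|^2\le\|y-B_{\bar\theta}\hat u'\|^2+\|y-B_{\bar\theta'}\hat u\|^2 .$$
The error $\bar\theta'-\theta$ is independent of $(\theta,\hat u)$. Taking expectations and using symmetry,
$$\mathbb E\|y-B_{\bar\theta}\hat u\|^2\le\mathbb E\|y-B_{\bar\theta'}\hat u\|^2=\ell+b=3\ell-2a .$$
Now $y=2(y-\frac12B_{\bar\theta}\hat u)-(y-B_{\bar\theta}\hat u)$. The triangle inequality in $L^2$ and Cauchy–Schwarz give
$$1\le\sqrt2\sqrt{2a}+\sqrt{3\ell-2a}\le3\sqrt\ell .$$

Averaging Definition 1 over $\theta$ and using Lemma 1 with $s=1$ yields $\mathcal C(\hat u)\ge\kappa/27$. At $\theta=0$ we have $L_0\ge1=F^\star(0)$, so also $\mathcal C(\hat u)\ge1$. Finally, $\max\{1,\kappa/27\}\ge(1+\kappa)/28$. $\square$

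The mechanism is visible in Example 1 with $q=0$. For $\|\theta\|^2\approx n$, the estimated gain $\bar\theta^\top\bar\theta$ along the chosen direction is about twice the true gain $\theta^\top\bar\theta$. A good controller must therefore aim its *predicted* output at twice the reference. The exchange inequality prevents a separated design from doing so.

The bound has the right order on every problem.

**Theorem 2 (Upper bounds for separated designs).** *Let Assumption 1 hold.*

*(i) For every $\mathcal U$, the FCE design satisfies*
$$\mathcal C(\hat u)\le\min\big\{10+6\nu,\ \ 24(1+\kappa)\log((m+p)T)\big\}.$$

*(ii) Without constraints, the separated design that minimizes $\|\varepsilon_{\bar\theta}(u)\|^2+(1+\kappa)h(u)$ satisfies $\mathcal C(\hat u)\le12(1+\kappa)$.*

**Proof.** See the Appendix. $\square$

These two theorems support the decision in [1] not to tune. For FIR plants and the worst reference, no choice of regularizer improves the ratio of the FCE design by more than a logarithmic factor.

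### 4.1 On informative priors and oracle tuning

Two further options appear in [1]: an informative Gaussian prior, and a penalty tuned on the true plant. Neither falls under Definition 2, and neither removes the factor $n$.

**Proposition 1.** *In Example 1 with $q=0$ or $T=2$, each of the following has ratio at least $n/48$:*

*(a) the minimizer of $\mathbb E[L_\theta(u)\mid\bar\theta]$ under any fixed prior $\mathcal N(0,\Pi)$;*

*(b) the minimizer of $J+\lambda r$, where $\lambda\ge0$ may depend on both $\bar\theta$ and the true $\theta$.*

**Proof.** See the Appendix. $\square$

**Remark 2 (The ARX implementation).** The implementation in [1] also regresses on past outputs, and it estimates $Q$ and the noise variance. The loss persists for that implementation. In Example 1, take the plant $\theta/\sqrt N$ and $R=\beta I/N$. Train an ARX model of order $T-1$ on $N$ samples with independent unit white Gaussian input and noise.

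As $N\to\infty$, the Gram matrix divided by $N$ tends to $I$. By the martingale central limit theorem, $\sqrt N$ times the estimated input coefficients tends in law to $\mathcal N(\theta,I)$. The estimated output coefficients tend to $0$ and the estimated variance to $1$. Since $z_{ini}=0$ and $\Phi_yy_r=0$, the output coefficients enter only through the estimated weight, which tends to $Q$.

By continuity, $\hat u/\sqrt N$ tends in law to the FCE design of Example 1. By Fatou's lemma, the limit inferior of the expected cost is at least the expected cost of that design. The oracle FCE for $\Sigma=I/N$ does not depend on $N$.

## 5. A design beyond additive separation

The loss arises because one estimate selects both the direction of the input and its size. Split-sample instrumental variables [16] address a similar reuse of noise in regression. Here we use three estimates: the first supplies a starting point and a metric, the second the directions of correction, and the third the size of the correction.

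Let $H_\theta:=B_\theta^\top B_\theta+\Gamma$, which is half the Hessian of $F_\theta$.

**Problem 1 (Split FCE).** Given estimates $\theta_1,\theta_2,\theta_3$ and a covariance $\Sigma$, set
$$H_k:=H_{\theta_k},\qquad u_1:=\arg\min_uF_{\theta_1}(u),\qquad \Omega:=H_1^{-1}H_2H_1^{-1},\qquad \mu:=1+\mathrm{Tr}[P\Omega],$$
and compute
$$\hat u:=\arg\min_u\ F_{\theta_3}(u)+\mu\,\|u-u_1\|^2_{\Omega^{-1}}. \tag{5}$$

This is a strictly convex quadratic program of the original size, with no tuning parameter.

**Lemma 2.** *Fix $\theta$, $\theta_1$ and any input $u$. Suppose that, for $k=2,3$, the conditional mean of $(\theta_k-\theta)(\theta_k-\theta)^\top$ given the earlier estimates is $\preceq\Sigma$. Let*
$$\lambda:=\big(1+2\nu+2\|B_{\theta_1-\theta}\Gamma^{-1/2}\|_F^2\big)^{1/2}.$$
*Then the solution of (5) satisfies*
$$\Big(\mathbb E\sqrt{F_\theta(\hat u)}\Big)^2\le240\,F_\theta(u)+62\,\lambda\,F_{\theta_1}(u). \tag{6}$$
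*If $\theta_3$ is Gaussian given $\theta_2$, the right side also bounds $\mathbb E F_\theta(\hat u)$.*

**Proof.** Define
$$\eta_\theta(x):=\begin{bmatrix}\varepsilon_\theta(x)\\ \Gamma^{1/2}(u_0-x)\\ \sqrt{h_0}\end{bmatrix},\qquad A_\theta:=\begin{bmatrix}B_\theta\\ \Gamma^{1/2}\\0\end{bmatrix}.$$
Then $F_\theta=\|\eta_\theta\|^2$, $\eta_\theta(x+x')=\eta_\theta(x)-A_\theta x'$ and $H_\theta=A_\theta^\top A_\theta$. Put $A=A_\theta$ and $Z_k=B_{\theta_k-\theta}$.

We compare $\hat u$ with the input
$$\tilde u:=u_1+H_1^{-1}A_{\theta_2}^\top w,\qquad w:=(AH_1^{-1}A^\top+\lambda I)^{-1}\eta_\theta(u_1).$$
The vector $w$ is deterministic. Since $\Omega=(H_1^{-1}A_{\theta_2}^\top)(H_1^{-1}A_{\theta_2}^\top)^\top$, we have $\|\tilde u-u_1\|_{\Omega^{-1}}\le\|w\|$. The optimal value of (5) is therefore at most
$$V:=F_{\theta_3}(\tilde u)+\mu\|w\|^2 .$$

*The first estimate.* Let $\tau:=\mathrm{Tr}[PH_1^{-1}H_\theta H_1^{-1}]$. We have $H_\theta\preceq2H_1+2Z_1^\top Z_1$. Also $P\preceq\Gamma\preceq H_1$, which implies $H_1^{-1}PH_1^{-1}\preceq H_1^{-1}\preceq\Gamma^{-1}$. Hence
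$$\tau\le2\nu+2\|Z_1\Gamma^{-1/2}\|_F^2=\lambda^2-1. \tag{7}$$
Next, $\eta_\theta(u_1)=\eta_\theta(u)+A(u-u_1)$, and $\|u-u_1\|^2_{H_1}=F_{\theta_1}(u)-F_{\theta_1}(u_1)\le F_{\theta_1}(u)$. Every matrix $X$ satisfies $\|(XX^\top+\lambda I)^{-1}X\|\le1/(2\sqrt\lambda)$. Applying this to $X=AH_1^{-1/2}$ gives
$$\|w\|^2\le\frac{2F_\theta(u)}{\lambda^2}+\frac{F_{\theta_1}(u)}{2\lambda}. \tag{8}$$

*The second estimate.* By the definition of $w$,
$$\eta_\theta(\tilde u)=\lambda w-AH_1^{-1}(A_{\theta_2}-A)^\top w .$$
The last term has norm at most $\|Z_2H_1^{-1}A^\top\|_F\|w\|$, whose mean square is at most $\tau\|w\|^2$ by (3). Thus $\mathbb EF_\theta(\tilde u)\le2(\lambda^2+\tau)\|w\|^2$.

Moreover $\mathbb EH_2\preceq2B_\theta^\top B_\theta+2P+\Gamma\preceq3H_\theta$, so $\mathbb E\mu\le1+3\tau$. Apply (3) to $\theta_3$ conditionally on $\theta_2$, and then use (7) and (8):
$$\mathbb EV\le(6\lambda^2+9\tau+1)\|w\|^2\le15\lambda^2\|w\|^2\le30F_\theta(u)+\tfrac{15}2\lambda F_{\theta_1}(u). \tag{9}$$

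*The third estimate.* Let $\zeta:=\|Z_3\Omega^{1/2}\|_F^2/\mu$. By (3) and the choice of $\mu$, we have $\mathbb E[\zeta\mid\theta_2]\le1$. The vectors $\eta_\theta(\hat u)$ and $\eta_{\theta_3}(\hat u)$ differ only in the first block, by $D_{\theta_3-\theta}(u_1)+Z_3(\hat u-u_1)$. Hence
$$\begin{aligned}\sqrt{F_\theta(\hat u)}&\le\|D_{\theta_3-\theta}(u_1)\|+\sqrt{F_{\theta_3}(\hat u)}+\sqrt{\zeta\mu}\,\|\hat u-u_1\|_{\Omega^{-1}}\\&\le\|D_{\theta_3-\theta}(u_1)\|+\sqrt{(1+\zeta)V}.\end{aligned}$$
The first term has mean square at most $r(u_1)\le F_{\theta_1}(u_1)\le F_{\theta_1}(u)$.

In general, Cauchy–Schwarz gives $(\mathbb E\sqrt{(1+\zeta)V})^2\le2\,\mathbb EV$. In the Gaussian case, (1) applied conditionally on $\theta_2$ gives $\mathbb E[(1+\zeta)V]\le4\,\mathbb EV$. In either case, the quantity to be bounded is at most $2F_{\theta_1}(u)+8\,\mathbb EV$. The claims follow from (9) and $\lambda\ge1$. $\square$

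No extra data are needed, thanks to Gaussian data thinning [17]. Draw independent $\omega_1,\omega_2,\omega_3\sim\mathcal N(0,3\Sigma)$ and set
$$\theta_k:=\bar\theta+\omega_k-\tfrac13(\omega_1+\omega_2+\omega_3). \tag{10}$$
These vectors are jointly Gaussian with $\mathrm{Cov}(\theta_k,\theta_l)=3\Sigma\,\delta_{kl}$. They are therefore independent, each with law $\mathcal N(\theta,3\Sigma)$.

**Theorem 3 (Square-root ratio).** *Under Assumption 1 and without constraints, Problem 1 with the estimates (10) and covariance $3\Sigma$ satisfies*
$$\mathcal C(\hat u)\le3000\sqrt{1+\nu}\le3000\sqrt{1+n}.$$

**Proof.** Let primes denote quantities built from $3\Sigma$. Then $F'_\theta\le3F_\theta$ and $\nu'\le3\nu$. Apply the Gaussian part of Lemma 2 conditionally on $\theta_1$, with $u=u^\circ$.

We have $\mathbb E\lambda^2=1+4\nu'\le12(1+\nu)$. By (1) and the zero-mean form of (3), $\mathbb E[F'_{\theta_1}(u^\circ)^2]\le12F'_\theta(u^\circ)^2$. Cauchy–Schwarz now gives
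$$\mathbb EL_\theta(\hat u)\le\big(240+62\cdot12\sqrt{1+\nu}\big)\cdot3F^\star(\theta)\le3000\sqrt{1+\nu}\,F^\star(\theta).\qquad\square$$

**Remark 3 (Sufficiency is not the obstacle).** Averaging $\hat u$ over the $\omega_k$ cannot increase the expected cost, by convexity. The result is a deterministic function of $(\bar\theta,\Sigma)$. So the sufficient statistics of [1] are enough to reach $\sqrt n$. The factor $n$ comes from combining them additively.

Lemma 2 requires neither independence nor unbiasedness, so it also applies to a single ARX trajectory. Suppose that $y(t)=\Theta x(t)+e(t)$, where $x(t)$ stacks the last $\rho$ inputs and outputs and $\theta=\mathrm{vec}\,\Theta$. Let $e(t)$ be a martingale difference with known conditional covariance $\sigma^2I_p$.

Split the record into three consecutive blocks, with Gram matrices $G_k=\sum_t x(t)x(t)^\top$ and least squares estimates $\theta_k$. Solve Problem 1 with covariance $\hat\Sigma=16\sigma^2G_1^{-1}\otimes I_p$ and a weight $\hat Q$ computed from the first block.

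**Corollary 1 (One ARX trajectory).** *Fix any deterministic $G\succ0$, and define $F^\star$ with $Q$ and $\Sigma=\sigma^2G^{-1}\otimes I_p$. Let $\mathcal E$ be the event that*
$$Q/2\preceq\hat Q\preceq2Q\quad\text{and}\quad\|G^{-1/2}G_kG^{-1/2}-I\|\le\frac1{2\sqrt d}\ \ \text{for }k=1,2,3.$$
*There is an absolute constant $c$ such that, without constraints and for every $\delta\in(0,1)$,*
$$\mathbb P\big[L_\theta(\hat u)>c\,\delta^{-2}\sqrt{1+n}\,F^\star(\theta)\big]\le\delta+\mathbb P[\mathcal E^c].$$

**Proof.** See the Appendix. $\square$

## 6. Limits for every controller

**Theorem 4.** *Consider Example 1 with $q\le1/T$, under Assumption 1.*

*(i) Without constraints, every design satisfies $\mathcal C(\hat u)\ge\sqrt n/160$.*

*(ii) With $\mathcal U=\{u:\|u\|_\infty\le1/n\}$, every design satisfies $\mathcal C(\hat u)\ge n/40$.*

**Proof.** We use only $L_\theta(\hat u)\ge(1-\theta^\top\hat v)^2$. The risk bounds below hold for each value of any auxiliary randomness, so we may take $\hat v$ to be a function of $\bar\theta$.

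(i) We use the method of two priors [18]. Let $\alpha_0=1/(4\sqrt n)$, $\alpha_1=2\alpha_0$ and $s_i=\alpha_i/(1-\alpha_i)$. Under the prior $\mathcal N(0,s_iI)$, the posterior mean is $\alpha_i\bar\theta$, and $\bar\theta$ has the density $f_i$ of $\mathcal N(0,I/(1-\alpha_i))$.

Put $t=\alpha_0\bar\theta^\top\hat v$. By Jensen's inequality, the two average costs sum to at least
$$\int\big[(1-t)^2f_0+(1-2t)^2f_1\big]\ge\frac15\int\min\{f_0,f_1\}.$$
With $x=(1-\alpha_1)/(1-\alpha_0)$, the Kullback–Leibler divergence of $f_0$ from $f_1$ is
$$\frac n2(x-1-\log x)\le\frac n2\,\frac{(x-1)^2}x=\frac{n\alpha_0^2}{2(1-\alpha_0)(1-\alpha_1)}\le\frac1{12}.$$
Pinsker's inequality gives $\int\min\{f_0,f_1\}\ge1-\sqrt{1/24}\ge3/4$. So the two average costs sum to at least $3/20$.

By Lemma 1 and $\kappa\ge n/3$, the two prior means of $F^\star$ sum to at most $(2+6\sqrt n)/\kappa\le24/\sqrt n$. The quotient of these bounds is $\sqrt n/160$.

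(ii) Let $\theta$ be uniform on $\{\pm1\}^n$. The posterior mean of $\theta_i$ has the sign of $\bar\theta_i$. The constraint therefore gives
$$\mathbb E\,\theta^\top\hat v\le\frac1n\sum_i\mathbb E[\theta_i\operatorname{sign}\bar\theta_i]=\mathbb P[|g_1|<1]<0.683 .$$
By Jensen's inequality, the average cost exceeds $0.317^2>1/10$.

The oracle may use $v=\theta/n$ and $u_{[T-1]}=0$. This input is feasible and has zero terminal error. Since $\Gamma\preceq3I$, it has $h(u)\le3/n$. Each earlier output is $1/n$ times a sum of at most $n$ products of two independent signs, with no pair repeated. Its mean square is therefore at most $1/n$. These outputs have total weight at most $qT\le1$, so $\mathbb EF^\star\le4/n$. $\square$

Theorems 1–4 determine the best competitive ratio, in the worst case over problems with given $m$ and $T$ that satisfy Assumption 1:

| | no constraints | convex input constraints |
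|---|---|---|
| FCE design | $\Theta(n)$ | $\Theta(n)$ |
| best separated design | $\Theta(n)$ | $\Theta(n)$ |
| best design | $\Theta(\sqrt n)$ | $\Theta(n)$ |

The lower bounds hold with one input, one output and a long horizon. They also hold with $T=2$, $Q=I$ and many inputs.

## 7. Concluding remarks and future directions

In the Gaussian model, the FCE regularizer is close to the best possible one, but adding a regularizer to the certainty-equivalence cost carries a worst-case price of order $n$. Leaving the additive form lowers the price to $\sqrt n$ and no further. Under input saturation it brings no improvement in worst-case order.

The hard plants have coefficients no larger in order than their standard errors, so the results concern scarce or weakly exciting data. The constants have not been optimized: the theorems establish growth rates, and do not show that Problem 1 is preferable at moderate $n$. All statements concern the finite-horizon cost that the FCE estimates. Receding-horizon guarantees remain open, as does the optimal ratio for a given $(\Sigma,Q,R)$ outside the separated class.

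## Appendix

**Proof of Theorem 2.** Write $\bar\theta-\theta=\xi=\sum_ig_i\xi_i$ and $\hat\varepsilon=\varepsilon_{\bar\theta}(\hat u)$. Then $\varepsilon_\theta(\hat u)=\hat\varepsilon+D_\xi(\hat u)$.

(i) Let $Z=B_\xi\Gamma^{-1/2}$ and
$$\chi:=\|D_\xi(u_0)\|^2/h_0+\|Z\|^2 .$$
If $h_0=0$, then $D_\xi(u_0)=0$ and the first term is omitted. That term has mean at most $1$.

By Cauchy–Schwarz, $\|D_\xi(u)\|^2\le\chi\,h(u)$ for all $u$. Hence $\|\varepsilon_\theta(\hat u)\|^2\le(1+\chi)F_{\bar\theta}(\hat u)$, and by optimality
$$L_\theta(\hat u)\le(2+\chi)F_{\bar\theta}(u^\circ). \tag{11}$$
We have $\mathbb EF_{\bar\theta}(u^\circ)\le2F^\star$. Bound $\|Z\|^2$ by $\|Z\|_F^2$, whose mean is $\nu$, and apply (1). This gives
$$\mathbb EL_\theta(\hat u)\le(2+3(1+\nu))\cdot2F^\star=(10+6\nu)F^\star .$$

For the other bound we use [19, Theorem 4.1.1]: for fixed $d_1\times d_2$ matrices $A_i$,
$$\mathbb P\Big[\big\|\textstyle\sum_ig_iA_i\big\|\ge t\Big]\le(d_1+d_2)e^{-t^2/(2\varsigma)},\qquad \varsigma=\max\big\{\|\textstyle\sum_iA_iA_i^\top\|,\|\sum_iA_i^\top A_i\|\big\}.$$
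For $A_i=B_i\Gamma^{-1/2}$ we have $\varsigma\le1+\kappa$. Put $\Lambda=\log((m+p)T)\ge\log4$. Then $\|Z\|^2$ is stochastically dominated by $2(1+\kappa)(\Lambda+E)$, with $E$ a unit exponential variable. Consequently
$$\|2+\chi\|_{L^2}\le2+\sqrt3+2(1+\kappa)(\Lambda+\sqrt2)\le6.8(1+\kappa)\Lambda .$$
By (1), $\|F_{\bar\theta}(u^\circ)\|_{L^2}\le2\sqrt3F^\star$. Cauchy–Schwarz in (11) gives the claim.

(ii) Put $\lambda=1+\kappa$, $X=B_{\bar\theta}\Gamma^{-1/2}$ and $V=\|\hat\varepsilon\|^2+\lambda h(\hat u)$. The optimality condition is $B_{\bar\theta}^\top\hat\varepsilon=\lambda\Gamma(\hat u-u_0)$. Differentiating it with respect to $g_j$ gives
$$v_j:=\Gamma^{1/2}\partial_j\hat u=(X^\top X+\lambda I)^{-1}\big(\Gamma^{-1/2}B_j^\top\hat\varepsilon-X^\top D_j(\hat u)\big).$$
We have $\sum_j\|\Gamma^{-1/2}B_j^\top\hat\varepsilon\|^2\le\kappa\|\hat\varepsilon\|^2$ and $\sum_j\|D_j(\hat u)\|^2\le h(\hat u)$. Therefore
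$$\sum_j\|v_j\|^2\le\Big(\frac{\sqrt\kappa\,\|\hat\varepsilon\|}\lambda+\frac{\sqrt{h(\hat u)}}{2\sqrt\lambda}\Big)^2\le\frac{(\kappa+1/4)V}{\lambda^2}\le\frac V\lambda. \tag{12}$$

We now use the second-order Stein formula [20]. For smooth vector-valued functions $f_i(g)$ that grow polynomially together with their first derivatives,
$$\mathbb E\Big\|\sum_i(g_if_i-\partial_if_i)\Big\|^2=\sum_i\mathbb E\|f_i\|^2+\sum_{i,j}\mathbb E\,(\partial_jf_i)^\top\partial_if_j .$$
The last sum is at most $\sum_{i,j}\mathbb E\|\partial_jf_i\|^2$.

Take $f_i=D_i(\hat u)$, so that $\partial_jf_i=B_i\Gamma^{-1/2}v_j$. The growth condition follows from (12), because $V$ is bounded by a quadratic function of $g$. From $P\preceq\Gamma$ and the definition of $\kappa$,
$$\sum_{i,j}\|\partial_jf_i\|^2\le\sum_j\|v_j\|^2,\qquad\Big\|\sum_i\partial_if_i\Big\|^2\le\kappa\sum_j\|v_j\|^2 .$$
Decompose
$$\varepsilon_\theta(\hat u)=\hat\varepsilon+\sum_i(g_if_i-\partial_if_i)+\sum_i\partial_if_i .$$
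With (12), this yields $\mathbb E\|\varepsilon_\theta(\hat u)\|^2\le3\,\mathbb E[\|\hat\varepsilon\|^2+r(\hat u)+V]$. Adding the input cost gives $\mathbb EL_\theta(\hat u)\le6\,\mathbb EV$. Finally, by optimality,
$$\mathbb EV\le\|\varepsilon_\theta(u^\circ)\|^2+r(u^\circ)+\lambda h(u^\circ)\le2\lambda F^\star .\qquad\square$$

**Proof of Proposition 1.** Here $L_\theta(u)=(1-\theta^\top v)^2+\beta\|u\|^2$ and $r(u)=\|v\|^2$. By (4), $\kappa\ge n/2$.

(a) The assumed posterior has mean $K\bar\theta$ and covariance $K=\Pi(\Pi+I)^{-1}$. With $Y=(\beta I+K)^{-1}K\succeq0$, the minimizer is
$$\hat v=\frac{Y\bar\theta}{1+\bar\theta^\top KY\bar\theta},$$
where $KY\succeq0$.

Now draw $\theta\sim\mathcal N(0,sI)$ and write $\bar\theta=\sqrt{1+s}\,g$. Then
$$a_s(g):=\mathbb E[\theta^\top\hat v\mid\bar\theta]=\frac s{1+s}\cdot\frac{g^\top Yg}{(1+s)^{-1}+g^\top KYg}.$$
The second factor is nonnegative and nondecreasing in $s$. Thus $a_3\ge3a_{1/3}$, which forces
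$$(1-a_{1/3})^2+(1-a_3)^2\ge2/5 .$$
So the average costs for $s=1/3$ and $s=3$ sum to at least $2/5$. By Lemma 1, the corresponding means of $F^\star$ sum to at most $22/(3\kappa)\le44/(3n)$. The ratio is at least $3n/110\ge n/48$.

(b) The minimizer is $\hat v=\bar\theta/(\beta+\lambda+\|\bar\theta\|^2)$. Draw $\theta\sim\mathcal N(0,I)$. By symmetry of the posterior about $\bar\theta/2$, the event $\theta^\top\bar\theta\le\|\bar\theta\|^2/2$ has probability $1/2$. On this event $\theta^\top\hat v\le1/2$ for every $\lambda\ge0$. The average cost is thus at least $1/8$, whereas $\mathbb EF^\star\le6/n$ by Lemma 1. $\square$

**Proof of Corollary 1.** Change the regressor coordinates so that $G=I$. Let $\mathcal E_k$ be the event $\|G_k-I\|\le1/(2\sqrt d)$.

Let $b_k$ be the sum of $x(t)\otimes e(t)$ over those $t$ in block $k$ for which the block's Gram matrix up to and including time $t$ is $\preceq2I$. This selection is predictable and retains an initial segment of the block. Hence the conditional mean of $b_kb_k^\top$ given the earlier blocks is $\preceq2\sigma^2I$.

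On $\mathcal E_k$ no term is dropped, $\theta_k-\theta=(G_k^{-1}\otimes I_p)b_k$, and $\|G_k^{-1}-I\|\le1/\sqrt d$. For any unit vector $a$, we thus have on $\mathcal E_k$
$$\big(a^\top(\theta_k-\theta)\big)^2\le2(a^\top b_k)^2+2\|b_k\|^2/d .$$
It follows that $\tilde\theta_k:=\theta+1_{\mathcal E_k}(\theta_k-\theta)$ has conditional mean square error matrix $\preceq8\Sigma$.

Condition on a first block for which $\mathcal E_1$ holds and $Q/2\preceq\hat Q\preceq2Q$. Then $8\Sigma\preceq\hat\Sigma\preceq32\Sigma$. So Lemma 2 applies to $(\theta_1,\tilde\theta_2,\tilde\theta_3)$ with $(\hat\Sigma,\hat Q)$ and $u=u^\circ$. On $\mathcal E$, the input it describes equals $\hat u$.

Let hats denote quantities built from $(\hat\Sigma,\hat Q)$. Then $L_\theta\le2\hat F_\theta$, $\hat\nu\le n$ and $\hat\Gamma\succeq\Gamma$. Also $\hat F_\vartheta\le64F_\vartheta$ for every $\vartheta$, and
$$\hat\lambda^2\le1+2n+4\|B_{\tilde\theta_1-\theta}\Gamma^{-1/2}\|_F^2 .$$
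The right side has mean at most $1+34n$, and $\mathbb EF_{\tilde\theta_1}(u^\circ)\le17F^\star$.

Take the square root of (6), average over the first block, and apply Cauchy–Schwarz:
$$\mathbb E\big[1_{\mathcal E}\sqrt{L_\theta(\hat u)}\big]\le8\sqrt2\,\Big(\sqrt{240}+\sqrt{62\cdot17}\,(1+34n)^{1/4}\Big)\sqrt{F^\star(\theta)} .$$
Markov's inequality completes the proof. $\square$
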